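# How Tight Are the Cut-Polytope Bounds on the Marginal Polytope?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag and Jaakkola bounded the marginal polytope of a discrete Markov random field (MRF) by projecting it onto cut polytopes, and proved that the resulting bounds are strictly tighter than local consistency. We determine exactly when these bounds equal the marginal polytope, for every graph and every choice of domain sizes. Three explicit obstructions decide the question for the full projection, and similar criteria hold for single projections and for the projected cycle inequalities. We also measure the gain when the cycle inequalities are not exact. On cycles whose smallest domain has $r$ states, their worst-case integrality gap is $(1-o(1))r$. Finally, we give a separation algorithm that is exponential only in the smallest domain size on each cycle, and show that separation is NP-complete already on a triangle.

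## 1 Introduction

Computing marginals and finding a most probable (MAP) assignment in an MRF can both be written as optimization problems over the *marginal polytope*. Practical algorithms replace this polytope by an outer bound, most often the *local consistency polytope*. Their accuracy depends on how much larger the outer bound is.

Sontag and Jaakkola [14] gave a general method for tightening the bound. Splitting the states of a variable into two groups produces a binary variable. Their Theorem 1 shows that every valid inequality for the resulting binary model, and hence every cut-polytope inequality, gives a valid inequality for the original model. Their Theorem 2 shows that the projected *cycle inequalities* remove some locally consistent points. They point out that this does not say how much is gained. With $n$ variables of $k$ states each, their separation algorithm takes time $\mathrm{poly}(n,2^k)$.

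For binary variables, the cycle inequalities are exact precisely on graphs with no $K_4$ minor [1, 9]. For larger domains, the exactness results we know of concern forests and certain complete bipartite graphs [5, 10].

Our main result is the converse of the projection theorem. We characterize all pairwise models whose marginal polytope can be recovered from its binary projections (Section 3). Whenever recovery is possible, each inequality needs at most two partitions per variable, and one is sometimes too few. We then find the asymptotically exact integrality gap of the cycle inequalities on cycles (Section 4). Lastly, we settle the complexity of separating them (Section 5).

## 2 Background

**Markov random fields.** A model consists of a simple graph $G=(V,E)$ on $n$ nodes and domains $\chi_i=\{0,\dots,k_i-1\}$ with $k_i\ge2$. We put $k=\max_i k_i$. A node is *binary* if $k_i=2$ and *large* otherwise.

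The polytope $\mathrm{LOCAL}$ consists of all families $\mu$ of distributions $\mu_i$ on $\chi_i$ and $\mu_{ij}$ on $\chi_i\times\chi_j$, for $ij\in E$, such that $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. A *realization* of $\mu$ is a random assignment with these node and edge marginals. The marginal polytope $\mathcal M$ is the set of realizable $\mu$. We write $[\,\cdot\,]$ for an indicator and $t_+=\max(t,0)$.

**Projections.** A projection $\pi$ chooses a family $\pi_i$ of subsets of $\chi_i$ at each node. Each subset represents a partition into that subset and its complement. We say that $\mu\in\mathrm{LOCAL}$ *passes* $\pi$ if there are jointly distributed bits $Y_{i,S}$, for $S\in\pi_i$, such that

$$
\mathbb E\,Y_{i,S}=\mu_i(S),\qquad \mathbb E\,Y_{i,S}Y_{j,T}=\mu_{ij}(S\times T)\quad(ij\in E).
$$

We call these bits a *witness*. In the notation of [14], passing means $\Psi_\pi(\mu)\in\mathcal M_{\{0,1\}}(G_\pi)$. Adding $S^c$, $\emptyset$ or $\chi_i$ to $\pi_i$ imposes nothing new, because we can use the bits $1-Y_{i,S}$, $0$ and $1$. At a binary node we therefore always take the single set $\{1\}$, and call its bit $Y_i$.

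Let $\mathrm{PROJ}_p$ be the set of points that pass every projection with at most $p$ sets per node. Let $\mathrm{PROJ}$ be the set of points that pass the full projection, which contains all sets. Thus $\mathrm{PROJ}$ is the strongest bound that the projection theorem of [14] provides for the model.

**Cycle inequalities.** Define the disagreement probability

$$d_{ij}(S,T)=\mu_{ij}(S\times T^c)+\mu_{ij}(S^c\times T).$$

Local consistency gives

$$
2\mu_{ij}(S\times T^c)=d_{ij}(S,T)+\mu_i(S)-\mu_j(T),\qquad d_{ij}(S,T)\ge|\mu_i(S)-\mu_j(T)|. \tag{1}
$$

A *walk* is a sequence $(i_0,S_0),\dots,(i_m,S_m)$ with $i_{t-1}i_t\in E$ and $S_t\subseteq\chi_{i_t}$. Its *length* is $\sum_t d_{i_{t-1}i_t}(S_{t-1},S_t)$. It is *odd* if $i_m=i_0$ and $S_m=S_0^c$. An odd walk is *simple* if $m\ge3$, the nodes $i_0,\dots,i_{m-1}$ are distinct, and no $S_t$ is empty or full. We can *rotate* an odd walk by deleting its first pair and appending $(i_1,S_1^c)$. This preserves its length.

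Let $\mathrm{CYC}$ be the set of $\mu\in\mathrm{LOCAL}$ for which every odd walk has length at least 1. A cycle inequality in [14] is specified by a cycle of a projection graph and an odd subset $F$ of its edges. Complementing all subsequent sets whenever an edge of $F$ is crossed turns it into the inequality of an odd walk. Single projections give exactly the simple odd walks.

The next lemma shows that $\mathrm{CYC}$ is the relaxation defined by the cycle inequalities of [14]. It also shows that cycles using several partitions of one variable are redundant.

**Lemma 1.** *If $\mu\in\mathrm{LOCAL}$ and every simple odd walk has length at least 1, then $\mu\in\mathrm{CYC}$.*

*Proof.* We induct on the number $m$ of steps of an odd walk. If some set is empty or full, rotate it into first position. By (1), the length is then at least $|\mu_{i_0}(S_0)-\mu_{i_0}(S_0^c)|=1$. If $m=2$, the length is $d_{i_0i_1}(S_0,S_1)+d_{i_0i_1}(S_0^c,S_1)=1$.

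Any other non-simple odd walk can be rotated so that $i_h=i_0=v$ for some $0<h<m$. This splits it into two shorter walks from $v$ to $v$. Consider either one, running from $(v,S)$ to $(v,T)$. Replacing its last set by $S^c$ makes it odd and increases its length by at most $\mu_v(T\triangle S^c)=1-\mu_v(S\triangle T)$. By induction, its original length is at least $\mu_v(S\triangle T)$. The two lengths therefore sum to at least $\mu_v(S_0\triangle S_h)+\mu_v(S_h\triangle S_0^c)=1$. $\square$

Consequently,

$$\mathcal M\subseteq\mathrm{PROJ}\subseteq\mathrm{PROJ}_2\subseteq\mathrm{PROJ}_1\subseteq\mathrm{CYC}\subseteq\mathrm{LOCAL}.$$

We will use the following *binary theorem* [1, 9]: if all nodes are binary, then $\mathrm{CYC}=\mathcal M$ if and only if $G$ has no $K_4$ minor.

## 3 Exactness for non-binary MRFs

Our main result describes exactness by three forbidden configurations.

**Definition 1.**

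- A *ring* is a cycle all of whose nodes are large.
- A *theta* is a large node $v$ together with a connected node set $K$, containing neither $v$ nor any neighbor of $v$, such that at least three neighbors of $v$ have a neighbor in $K$.
- A *wheel* is a large node $v$ together with a cycle of $G-v$ that contains at least three neighbors of $v$. It is *light* if the cycle contains exactly three neighbors of $v$ and these are binary. Otherwise it is *heavy*.

**Theorem 1.** *For every graph and every choice of domain sizes:*

*(a) $\mathrm{PROJ}=\mathcal M$ if and only if there is no ring, no theta and no heavy wheel. In that case $\mathrm{PROJ}_2=\mathcal M$.*

*(b) $\mathrm{PROJ}_1=\mathcal M$ if and only if there is no ring, no theta and no wheel.*

*(c) $\mathrm{CYC}=\mathcal M$ if and only if there is no ring, no theta and no $K_4$ minor.*

We first prove exactness for two basic models. We then reduce every unobstructed model to these and to binary models. Finally, we construct an unrealizable point for each obstruction.

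**Two basic models.** Suppose $G$ is a cycle on the nodes $0,\dots,n-1$. Its *unrolled network* has layers $\chi_0,\dots,\chi_{n-1},\chi_n$, where layer $n$ is a second copy of layer $0$. The arc from $(i,x)$ to $(i+1,y)$ has capacity $\mu_{i,i+1}(x,y)$. Paths from $(0,s)$ to $(n,s)$ correspond to assignments with $x_0=s$.

**Lemma 2.** *Let $G$ be a cycle and $\mu\in\mathrm{CYC}$. For each $s\in\chi_0$, the unrolled network has a flow of value $\mu_0(s)$ from $(0,s)$ to $(n,s)$. If some node is binary, then $\mu\in\mathcal M$.*

*Proof.* Consider a cut separating $(0,s)$ from $(n,s)$, and let $S_i$ be its source side in layer $i$. No arc enters layer $0$ or leaves layer $n$. We may therefore take $S_0=\{s\}$ and $S_n=\{s\}^c$ without increasing the capacity. The sets now form an odd walk. Summing (1), twice the capacity equals

$$\sum_i d_{i,i+1}(S_i,S_{i+1})+\mu_0(s)-(1-\mu_0(s))\ \ge\ 2\mu_0(s).$$

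The max-flow min-cut theorem gives the first claim.

For the second, let node $0$ be binary. The capacities themselves form a unit flow from the first layer to the last. The flow for $s=1$ saturates every arc leaving $(0,1)$ and every arc entering $(n,1)$. Subtracting it from the capacities leaves a flow from $(0,0)$ to $(n,0)$. Decomposing both flows into paths gives a realization. $\square$

**Lemma 3.** *If $G=K_4$ and three nodes are binary, then $\mathrm{PROJ}_2=\mathcal M$.*

*Proof.* Call the binary nodes $1,2,3$ and the other node $v$, and let $\mu\in\mathrm{PROJ}_2$. For each state $z$ with $w_z=\mu_v(z)>0$, put $\eta^z_j=\mu_{vj}(z,1)/w_z$. Call a joint distribution *admissible* if it matches $\mu$ on the three edges at $v$. For a quadratic polynomial $q(x_1,x_2,x_3)$, let $\mu(q)$ be its expectation computed term by term from $\mu$.

The admissible distributions form a nonempty compact convex set. By the separating hyperplane theorem, it suffices to find, for each $q$, an admissible distribution with $\mathbb E q\le\mu(q)$. Affine terms in $q$ do not affect this requirement.

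Suppose a quadratic $f$ equals $\sum_h(\ell_h)_+$ on $\{0,1\}^3$, with at most two affine functions $\ell_h$. Take a witness for the sets $S_h=\{z:w_z>0,\ \ell_h(\eta^z)>0\}$, and write $Y=(Y_1,Y_2,Y_3)$. Then

$$
\mu(f)=\mathbb E f(Y)\ \ge\ \sum_h\mathbb E\big[Y_{v,S_h}\,\ell_h(Y)\big]=\sum_z w_z\sum_h \ell_h(\eta^z)_+ . \tag{2}
$$

Under an admissible distribution, $\mathbb E f$ equals the right side of (2) provided that, given $x_v=z$, no $\ell_h$ takes both positive and negative values.

Replacing $x_j$ by $1-x_j$ changes the signs of two quadratic coefficients of $q$. We may thus assume that the three coefficients are all nonpositive or all nonnegative.

In the first case, up to affine terms, $q$ is a nonnegative combination of the functions $x_i-x_ix_j=(x_i-x_j)_+$. Given $z$, set $x_j=[U<\eta_j^z]$ for a single uniform $U\in[0,1]$. No difference $x_i-x_j$ changes sign, so (2) gives $\mathbb E q\le\mu(q)$.

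In the second case, number the nodes so that $x_1x_3$ has the smallest coefficient, and put $\sigma=x_1+x_2+x_3$. Up to affine terms, $q$ is a nonnegative combination of

$$
x_1x_2=(x_1+x_2-1)_+,\qquad x_2x_3=(x_2+x_3-1)_+,
$$
$$
x_1x_2+x_2x_3+x_1x_3=(\sigma-1)_++(\sigma-2)_+ .
$$

Given $z$, lay arcs of lengths $\eta_1^z,\eta_2^z,\eta_3^z$ end to end around a circle of circumference 1. Let $x_j$ indicate that a common uniform point lies in arc $j$. Each of $x_1+x_2$, $x_2+x_3$ and $\sigma$ then takes at most two consecutive integer values. None of the four affine functions changes sign, and (2) again gives $\mathbb E q\le\mu(q)$. $\square$

**Sufficiency in Theorem 1.** Fix $p\in\{1,2\}$. Call a model *good* if it satisfies the condition in (b) when $p=1$, or the condition in (a) when $p=2$. Induced submodels of a good model are good. We prove by induction on $n$ that, in a good model, every $\mu\in\mathrm{PROJ}_p$ is realizable. This is clear for $n\le2$.

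A *separation* is a cover of $V$ by proper subsets $V_1,V_2$ with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Put $Z=V_1\cap V_2$. By induction, the restrictions of $\mu$ to $G[V_1]$ and $G[V_2]$ are realizable. If the two realizations can be chosen with the same law on $Z$, then making them conditionally independent given $x_Z$ realizes $\mu$.

*Step 1: $Z$ is empty, one node, or two adjacent nodes.* Here $\mu$ determines the law on $Z$, and we are done. From now on assume that there is no such separation. In particular, $G$ is 2-connected.

*Step 2: $Z$ consists of two nonadjacent binary nodes $a,b$.* For $h=1,2$, let $G_h$ be $G[V_h]$ with the edge $ab$ added.

We claim that $G_h$ is good. By 2-connectivity, $G$ has an $a$–$b$ path $P$ whose interior lies outside $V_h$. A large node $v$ of $G_h$ is not in $Z$. It therefore has the same neighbors in $G_h$ as in $G$, and none of them is interior to $P$. A ring of $G_h$ avoids $a$ and $b$, so it is a ring of $G$. A theta of $G_h$ gives a theta of $G$, after adding the interior of $P$ to $K$ if $K$ meets $Z$. A wheel of $G_h$ gives a wheel of the same type in $G$, after replacing $ab$ by $P$ if necessary. This proves the claim, so $\mathrm{PROJ}_p=\mathcal M$ on $G_h$ by induction.

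For a projection $\pi$ on $V_h$ with at most $p$ sets per node, let $I_h(\pi)$ be the set of values of $\mathbb E\,Y_aY_b$ over all witnesses on $G[V_h]$. This is a compact interval. Any two of these finitely many intervals meet:

- Two intervals with the same $h$ both contain the value given by a realization on $G[V_h]$.
- The intervals $I_1(\pi)$ and $I_2(\pi')$ meet because $\mu$ passes the projection that combines $\pi$ and $\pi'$.

Hence all the intervals contain a common point $t$. Define $\mu_{ab}$ by its marginals $\mu_a,\mu_b$ and by $\mu_{ab}(1,1)=t$. With this table added, the restriction of $\mu$ to $V_h$ lies in $\mathrm{PROJ}_p$ on $G_h$, and so is realizable. The two realizations have the same law on $Z$, as required.

*Step 3: neither kind of separation exists.* If all nodes are binary, then $\mathrm{PROJ}_1=\mathcal M$ by definition. So assume that there is a large node.

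Suppose first that some large node $v$ has degree at least three. Let $N$ be its set of neighbors. Each component of $G-v-N$ has exactly two neighbors in $N$: at least two by 2-connectivity, and at most two because there is no theta. Form a graph $H_v$ on $N$ by joining two nodes if they are adjacent in $G$ or are the two neighbors of such a component. Different edges of $H_v$ use different components. Every cycle of $H_v$ therefore lifts to a cycle of $G-v$ through exactly the same nodes of $N$.

By Step 1, the graphs $G-v$ and $G-v-u$, for $u\in N$, are connected. Breaking paths at their visits to $N$ shows that $H_v$ and all the graphs $H_v-u$ are connected. Thus $H_v$ is 2-connected. It contains a cycle, so $G$ has a wheel and $p=2$.

A 2-connected graph with at least four nodes has a cycle of length at least four. Since there is no heavy wheel, $H_v$ must be a triangle of binary nodes. Any component of $G-v-N$ would now be separated from $v$ by two binary nodes. So there is no such component, $G=K_4$, and Lemma 3 applies.

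Suppose instead that every large node has degree two. Let $Q$ be a component of the subgraph induced by the large nodes. It is a path, because there is no ring. Exactly two edges leave $Q$, and they end at binary nodes. These one or two binary nodes would separate $Q$ from any further node, so there is no further node. By 2-connectivity $G$ is a cycle, and Lemma 2 applies.

This completes the induction and proves sufficiency in (a) and (b).

For (c), a graph with no $K_4$ minor has no wheel, so (b) gives $\mathrm{PROJ}_1=\mathcal M$. Applying the binary theorem to each single projection gives $\mathrm{CYC}=\mathrm{PROJ}_1$. $\square$

**Necessity in Theorem 1.** One construction handles all the obstructions in (a). Give $\Omega=\{0,\dots,5\}$ the uniform distribution. We write a function on $\Omega$ as the list of its values, such as $012|120$. Call it *balanced* if each value occurs equally often on the two sides of the bar. For $z\in\{0,1,2\}$, let $J_z$ be the indicator of $\{0,1,2\}\setminus\{z\}\subset\Omega$.

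Fix a large node $v$. Assign to every other node $u$ a function $X_u:\Omega\to\chi_u$, which must be balanced if $u$ is adjacent to $v$. On $G-v$, let $\mu$ consist of the marginals of these functions. At $v$, put

$$
\mu_v(z)=\tfrac13,\qquad \mu_{vu}(z,t)=\Pr(J_z=1,\ X_u=t)\qquad(z=0,1,2), \tag{3}
$$

and give any other states mass zero. Since $J_0+J_1+J_2=222|000$, balance implies $\mu\in\mathrm{LOCAL}$.

In fact $\mu\in\mathrm{PROJ}$. For a witness, take $Y_{u,S}=[X_u\in S]$ when $u\ne v$. Take $Y_{v,S}$ to be $0$, $J_z$, $1-J_z$ or $1$ according as $S\cap\{0,1,2\}$ is $\emptyset$, $\{z\}$, $\{0,1,2\}\setminus\{z\}$ or $\{0,1,2\}$.

We now choose the functions so that $\mu$ has no realization. Nodes that are not mentioned receive the constant 0. If a connected set of nodes receives one function, then those nodes are equal in every realization. We use the name of the function for their common value.

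*Ring.* Choose $v$ on the ring, and split the rest of the ring into two nonempty paths. Assign to them

$$A=012|012,\qquad B=012|120.$$

In a realization, given $x_v=z$, both $A$ and $B$ are uniform on the two values other than $z$. A $2\times2$ table with equal marginals is symmetric, so $(A,B)$ and $(B,A)$ have the same law. But under the prescribed law of $(A,B)$, the difference $B-A$ is $1$ modulo 3 with probability $1/2$ and is never $-1$ modulo 3.

*Wheel whose cycle contains a large neighbor $w$ of $v$.* Assign $A$ to $w$. Split the rest of the cycle into two paths, each containing a neighbor of $v$, and assign to them $[B=0]$ and $[B=1]$. In a realization these two bits are never both 1, so they define a ternary variable $B$. Both paths are adjacent to $v$ and to $w$. The laws of $(x_v,B)$ and $(A,B)$ are therefore those of the ring case, and the same contradiction follows.

*Wheel whose cycle contains at least four neighbors of $v$.* Split the cycle into four consecutive paths, each containing a neighbor of $v$. Assign to them

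$$C_1=101|101,\quad C_2=001|001,\quad C_3=101|011,\quad C_4=110|011.$$

For any four bits, the quantity

$$q=[C_1\ne C_2]+[C_2\ne C_3]+[C_3\ne C_4]+[C_4=C_1]$$

is 1 or 3. On $\Omega$ it equals $311|111$. Its mean is determined by $\mu$, so every realization has $\Pr(q=3)=1/6$.

On the other hand, by (3), the event $x_v=1$ forces $C_1=C_3=1$, and then $C_2=0$ with probability $1/2$. The event $x_v=2$ forces $C_2=0$ and $C_4=1$, and then $C_1=1$ with probability $1/2$. Both outcomes give $q\ge2$, and hence $q=3$. So $\Pr(q=3)\ge1/3$, a contradiction.

*Theta.* Assign $D=000|100$ to $K$. This function need not be balanced, because $K$ contains no neighbor of $v$. To three neighbors of $v$ that are adjacent to $K$, assign

$$B_0=011|011,\qquad B_1=101|011,\qquad B_2=110|011.$$

In a realization, $x_v=z$ forces $B_z=1$. The event $D=1$ has positive probability and forces $B_0=B_1=B_2=0$. This contradiction completes the proof of (a).

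*Light wheel.* For (b), it remains to construct a point of $\mathrm{PROJ}_1\setminus\mathcal M$ from a light wheel. Split its cycle into three paths, each containing a neighbor of $v$. Let them carry bits $x_1,x_2,x_3$, and set all other nodes of $G-v$ to 0. Define $\mu$ by making these bits fair and pairwise independent, making $x_v$ uniform on $\{0,1,2\}$, and prescribing

$$\Pr(x_j=1\mid x_v=z)=(2z+1)/6.$$

Put $\sigma=x_1+x_2+x_3$. A realization would have $\operatorname{Var}\sigma=3/4$ and $\mathbb E[\sigma\mid x_v]=x_v+1/2$. Then $\sigma-x_v$ would have mean $1/2$ and variance $3/4-2/3=1/12$. An integer variable with mean $1/2$ has variance at least $1/4$, so $\mu\notin\mathcal M$.

Now partition $\{0,1,2\}$ into at most two blocks. Draw a block with its probability under $\mu_v$. Next draw $\sigma$ with conditional mean equal to the average of $z+1/2$ over that block. Finally choose the positions of the $\sigma$ ones uniformly. This gives a witness as soon as $\operatorname{Var}\sigma=3/4$, because exchangeable fair bits with this variance are pairwise independent.

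Taking $\sigma\in\{0,3\}$ gives variance $9/4$. Taking $\sigma$ to be the floor or ceiling of its conditional mean gives variance $7/12$ if $\{0\}$ or $\{2\}$ is a block, and $1/4$ otherwise. A mixture of the two choices has variance $3/4$. Hence $\mu\in\mathrm{PROJ}_1$, which proves (b).

*$K_4$ minor.* The binary theorem supplies a point of $\mathrm{CYC}\setminus\mathcal M$ for the binary model on $G$. Give all additional states mass zero. The point remains unrealizable. It also remains in $\mathrm{CYC}$, because intersecting the sets of a walk with $\{0,1\}$ preserves its length. This proves (c). $\square$

**Consequences.** The conditions of Theorem 1 can be tested in polynomial time. Rings and thetas are found by graph search, and $K_4$ minors by series-parallel reduction. If there is no theta, define $H_v$ as in Step 3, ignoring components with fewer than two neighbors. There is a wheel at $v$ exactly when $H_v$ has a cycle. There is a heavy one exactly when $H_v$ has a block with at least four nodes or a triangle with a large node.

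If every node is large, then even $\mathrm{PROJ}$ is exact only on forests. The theorem still applies to individual points of such a model, after we discard states of mass zero and delete nodes with a single remaining state. In particular, every fractional vertex of $\mathrm{CYC}$ has a ring, a theta or a $K_4$ minor in this reduced model.

## 4 Integrality gap on a cycle

We next ask how much the cycle inequalities gain on a ring. Let $G$ be a cycle with nonnegative edge costs $c_{ij}$, into which any nonnegative node costs may be absorbed. Put

$$\mathrm{OPT}=\min_x\sum_{ij\in E}c_{ij}(x_i,x_j),\qquad \mathrm{LP}=\min_{\mu\in\mathrm{CYC}}\langle c,\mu\rangle .$$

Let $\rho(r)$ be the least constant such that $\mathrm{OPT}\le\rho(r)\,\mathrm{LP}$ on every cycle whose smallest domain has $r$ states. No finite constant works for $\mathrm{LOCAL}$. For example, a binary triangle with costs $[x_i=x_j]$ has optimum 1 and locally consistent value 0.

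**Theorem 2.** *For every $r\ge2$,*

$$r-5\sqrt r\ \le\ \rho(r)\ \le\ r .$$

*Moreover, some cycle with exactly $r$ states at every node has $\mathrm{OPT}/\mathrm{LP}\ge(r+1)/3$.*

The lower bounds come from networks that can route tokens according to any two-coloring of the labels, but cannot route many tokens to their own labels.

**Definition 2.** A *network* on $r$ labels is an acyclic directed multigraph with positive integer arc weights and with one source and one sink for each label. Weight is conserved at every other vertex. The weight leaving a source equals the weight entering the sink with the same label. Let $W$ be the total weight leaving the sources.

The network is *flexible* if, for every two-coloring of the labels, its weights decompose into $W$ unit paths, each joining a source and a sink of the same color. A set of arcs is *blocking* if it meets every path from a source to the sink with the same label.

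**Lemma 4.** *A flexible network on $r$ labels with a blocking set of weight $B$ gives a cycle with smallest domain size $r$, $\mathrm{OPT}\ge1$ and $\mathrm{LP}\le B/W$.*

*Proof.* Subdivide arcs as needed so that the network is layered, has no parallel arcs, and has at least four layers, with the sources first and the sinks last. Keep one piece of each blocking arc in the blocking set. Pad the layers with unused states to size at least $r$. Identifying the first and last layers gives a cycle model, and dividing the weights by $W$ gives a point $\mu\in\mathrm{LOCAL}$.

After rotation and possibly reversal, a simple odd walk follows the layers, with sets $S_0,\dots,S_n=S_0^c$. Color the labels by membership in $S_0$, and take the corresponding $W$ paths. Along each path, membership in $S_i$ changes at least once. The walk therefore has length at least 1, and Lemma 1 gives $\mu\in\mathrm{CYC}$.

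Give cost 1 to the blocking arcs and to all pairs of states that are not arcs, and cost 0 to the rest. Every assignment costs at least 1, whereas $\mu$ costs $B/W$. $\square$

Our building block is a *gadget* with $m+2$ wires of unit weight, numbered $0,\dots,m+1$, where $m\ge1$. A *switch* is a vertex through which two wires pass. Two tokens arriving there may keep or exchange their wires. The switches come in two rounds, in the order

$$\{0,1\},\{1,2\},\dots,\{m,m+1\};\qquad \{m+1,0\},\{m+1,1\},\dots,\{m+1,m-1\}.$$

Input $j$ is the start of wire $j$. Output $j$ is the end of wire $j-2$ modulo $m+2$. The indices $0,1$ are *auxiliary*, and the other $m$ indices are *ordinary*. The segment of wire $m+1$ between the two rounds is the *marked arc*.

**Lemma 5.** *(i) Suppose each input $j$ carries a token of color $\gamma(j)\in\{0,1\}$, with $\gamma(0)=\gamma(1)$. Then the switches can be set so that each output $j$ receives color $\gamma(j)$.*

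*(ii) Every path from an ordinary input $s$ to output $s$ uses the marked arc.*

*Proof.* For (i), we may assume that $\gamma(0)=0$ and that $\gamma$ is not constant. Let $s\ge2$ be the least index of color 1. Make no exchanges before the switch $\{s-1,s\}$. Wires $0,\dots,s-2$ then carry color 0, which is correct except on wire $s-2$.

The switch $\{s-1,s\}$ receives both colors. Whenever a switch $\{j,j+1\}$ with $j<m$ receives both colors, leave color $\gamma(j+2)$ on wire $j$. The next switch then receives $1-\gamma(j+2)$ and $\gamma(j+2)$, so we can continue. At $\{m,m+1\}$, leave color 0 on wire $m$ and color 1 on wire $m+1$. In the second round, exchange only at $\{m+1,s-2\}$. All outputs are now correct.

For (ii), a path starting on wire $s$ finishes the first round on a wire $u\ge s-1$. If it avoids the marked arc, then $u\le m$. In the second round it can then reach only wires numbered at least $u$. It cannot end on wire $s-2$. $\square$

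*Proof of Theorem 2.* Let node 0 have $r$ states, and let $\mu\in\mathrm{CYC}$. Some state $s$ has $\mu_0(s)\ge1/r$. The flow from Lemma 2 is bounded by $\mu$ and decomposes into assignments of total weight $\mu_0(s)$. Since the costs are nonnegative, $\langle c,\mu\rangle\ge\mathrm{OPT}/r$.

For the example with equal domains, take one gadget with $m=r-1$. Use its first switch as a single auxiliary source, and merge the two auxiliary outputs into one sink. By Lemma 5(i), this network is flexible, with $W=r+1$. By Lemma 5(ii), the marked arc and the two arcs leaving the auxiliary source are blocking, so $B=3$.

Form one layer for each switch, consisting of that switch and one vertex on each other wire, and let the sinks be the last layer. Every layer has $r$ vertices, and there are no parallel arcs. The construction in Lemma 4 gives a ratio of at least $(r+1)/3$.

The remaining lower bound is trivial for $r\le25$. For $r>25$, put $L=\lceil\sqrt{6r}\,\rceil$ and $m=r-L-1\ge1$. Use $m$ *main* labels of weight $L$, labels $h_1,\dots,h_L$ of weight 2, and one label $*$ of weight 4. Connect them as follows.

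- Take $L$ copies of the gadget with $m$ ordinary indices. In each copy, attach the ordinary inputs and outputs to the sources and sinks of the corresponding main labels. Attach both auxiliary inputs of copy $\ell$ to source $h_\ell$.
- Take one final gadget with $L$ ordinary indices, and double all its weights. Merge the two auxiliary outputs of copy $\ell$ into its $\ell$th ordinary input. Attach its $\ell$th ordinary output to sink $h_\ell$. Attach its auxiliary inputs and outputs to the source and sink labeled $*$.

Fix a coloring of the labels. By Lemma 5(i), copy $\ell$ can deliver the correct colors to the main sinks and send two tokens with the color of $h_\ell$ to the final gadget. Applying the lemma there to pairs of tokens shows that the network is flexible.

A path from a main source to its own sink stays in one copy. A path from source $h_\ell$ to sink $h_\ell$ crosses the final gadget from its $\ell$th ordinary input to its $\ell$th ordinary output. By Lemma 5(ii), the marked arcs and the arcs leaving source $*$ are blocking. Their weight is $B=L+2+4$, while $W=(m+2)L+4$. Lemma 4 gives

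$$
\rho(r)\ \ge\ \frac{(r-L+1)L}{L+6}\ \ge\ r-(L-1)-\frac{6r}{L}\ \ge\ r-2\sqrt{6r}\ \ge\ r-5\sqrt r .\qquad\square
$$

## 5 Separation algorithm

The smallest domain on a cycle also governs the cost of finding a violated inequality. If $G$ is not a forest, define

$$r(G)=\max_{C\text{ a cycle of }G}\ \min_{i\in C}k_i .$$

This is at most $k$, and it equals 2 whenever there is no ring. In this section, inputs are rational and running times are also polynomial in their bit size.

**Theorem 3.** *(a) Given $\mu\in\mathrm{LOCAL}$, one can find a violated projected cycle inequality, or certify that $\mu\in\mathrm{CYC}$, in time $2^{O(r(G))}\mathrm{poly}(n,k)$.*

*(b) Deciding whether a violated inequality exists is NP-complete even when $G$ is a triangle. Under the exponential time hypothesis, it cannot be done in time $2^{o(r(G))}\mathrm{poly}(n,k)$.*

*Proof.* (a) Let $U=\{i:k_i\le r(G)\}$, so that $G-U$ is a forest. A *link* is either an edge inside $U$, or a path of $G-U$ extended at each end by an edge to $U$. The two ends may coincide. A directed link is determined by its first and last directed edges, so there are at most $4|E|^2$ of them.

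Fix a link from $u$ to $u'$ and sets $S\subseteq\chi_u$, $T\subseteq\chi_{u'}$. The shortest walk along this link from $(u,S)$ to $(u',T)$ is found by one minimum cut computation. To see this, place the domains along the link in layers, joined by undirected edges of weight $\mu_{ij}(x,y)$. Contract $S$ in the first layer and $T$ in the last layer to a source, and contract their complements to a sink. Cuts correspond to choices of the interior sets, and the weight of a cut is the length of the walk.

Use these minima as arc lengths in a graph on the at most $n2^{r(G)}$ pairs $(u,S)$ with $u\in U$. Compute a shortest path from each $(u,S)$ to $(u,S^c)$. Every such path expands to an odd walk of the same length. Conversely, every simple odd walk can be rotated to start in $U$, and it then splits into walks along links. By Lemma 1, some path has length below 1 exactly when $\mu\notin\mathrm{CYC}$. The proof of that lemma turns a violated non-simple walk into a violated walk with fewer steps, so we obtain a simple one in polynomial time.

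(b) On a triangle, a simple odd walk is specified by three sets. By Lemma 1 these form a certificate, so the problem is in NP. Complement the middle set, and regard the three sets as two-colorings $\gamma_1,\gamma_2,\gamma_3$ of the domains. The inequality becomes

$$\sum_{i<j}\mu_{ij}\big(\gamma_i(x_i)=\gamma_j(x_j)\big)\ \ge\ 1. \tag{4}$$

We reduce from not-all-equal 3-SAT, which is NP-complete [11]. Given a formula on $N$ variables, let each domain consist of the $2N$ literals and two symbols $\top,\bot$. Let $\mathcal T$ be the set of the following ordered triples:

1. all permutations of $(\top,\top,\bot)$;
2. all permutations of $(\ell,\neg\ell,\top)$ and $(\ell,\neg\ell,\bot)$, for each literal $\ell$;
3. the triple of literals of each clause.

Let $\mu$ consist of the node and edge marginals of the signed measure

$$\nu=\frac1{|\mathcal T|-1}\Big(\sum_{t\in\mathcal T}\delta_t-\delta_{(\top,\top,\top)}\Big),$$

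where $\delta_t$ is the unit mass at $t$. In each edge marginal, a triple of the first kind cancels the negative term. Hence $\mu\in\mathrm{LOCAL}$.

A colored triple has three agreeing pairs if it is monochromatic, and one otherwise. The left side of (4) therefore equals $1+2\nu(\text{monochromatic triples})$. So (4) fails exactly when $(\top,\top,\top)$ is monochromatic and no triple of $\mathcal T$ is.

Suppose this happens, with $\top$ colored 1 at all three nodes. Triples of the first kind force $\bot$ to have color 0 at all three nodes. Triples of the second kind then force $\gamma_i(\ell)\ne\gamma_j(\neg\ell)$ whenever $i\ne j$. For distinct $i,j,h$ we get

$$\gamma_i(\ell)=1-\gamma_h(\neg\ell)=\gamma_j(\ell).$$

Thus the three colorings agree and define a truth assignment. By the triples of the third kind, no clause has all its literals equal. Conversely, every such truth assignment, extended by $\top\mapsto1$ and $\bot\mapsto0$, violates (4).

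In this reduction $r(G)=k=2N+2$. Under the exponential time hypothesis, 3-SAT has no algorithm that is subexponential in the number of variables plus clauses [6]. The standard reduction from 3-SAT to not-all-equal 3-SAT has linear size, and the last assertion follows. $\square$

The hardness belongs to this particular class of inequalities. The exact marginal polytope of a triangle has an extended formulation with $k^3$ variables, so it is easier to separate than this outer bound.

**Related work.** Koster et al. [7] derived cycle inequalities by aggregating states and studied their separation on a single cycle. The shortest-path step in Theorem 3(a) follows [1, 14], and the minimum cut step is standard. Bärmann et al. [2] study a bipartite model with binary variables on one side. They note that cycles visiting several single states of one variable are redundant there, which is a special case of the phenomenon in Lemma 1.

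The closest exactness results concern Bell inequalities. Pironio [10] proved that $\mathrm{CYC}=\mathcal M$ on $K_{2,n}$ when both nodes on the two-node side are binary. He conjectured the same for a 4-cycle with one binary node, and showed that the other complete bipartite models containing a cycle have further facets. One of these is the inequality of Collins et al. [3] on the ternary 4-cycle. The recent preprint [5, Section 7] classifies the facets for $K_{2,n}$ with one binary node on the two-node side, a family that includes the conjectured case. We therefore claim no priority for that case.

Theorem 1(c) covers all graphs, and parts (a) and (b) allow every inequality of the cut polytope. Our theta example is modeled on a facet in [10], and Step 2 extends the elimination of a single unknown correlation used there. The variance argument for a light wheel is of the familiar hypermetric type [4], and the circle coupling in Lemma 3 is classical systematic sampling.

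Much later work on MAP inference enforces full consistency on chosen cycles or triplets [12, 13, 8]. Sontag, Choe and Li [13] proved that choosing the best cycle cluster under a dual criterion is NP-hard. Their reduction uses growing graphs. Theorem 3(b) concerns the existence of a violated primal inequality on a fixed graph.

## 6 Conclusion

Binary projections recover the marginal polytope exactly when the model has no ring, theta or heavy wheel. On a cycle, the projected cycle inequalities reduce an unbounded integrality gap to a factor of at most the smallest domain size, and this factor is asymptotically sharp. The same parameter determines the complexity of separation.

Two quantitative questions remain. When every node of a cycle has exactly $k$ states, we have placed the worst gap between $(k+1)/3$ and $k$, but have not found the leading constant. We also do not know how much smaller the gap becomes when $\mathrm{CYC}$ is replaced by $\mathrm{PROJ}$.
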